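\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark*}{Remark}
\numberwithin{equation}{section}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ee}{\mathrm e}
\newcommand{\sym}{\mathrm{sym}}
\newcommand{\Nt}{N_{\mathrm{trun}}}
\newcommand{\one}{\mathbf 1}

\title{How Many Convolutions Does the Boltzmann Collision Operator Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fast spectral methods and their learned variant FourierSpecNet evaluate the Boltzmann collision operator as a sum of $M$ weighted convolutions. We determine when $M$ can be independent of the resolution $N$ and of the accuracy $\varepsilon$. Suppose that the relative velocities of the data do not cover the periodic box, as is the case under the standard anti-aliasing condition. Then one convolution suffices, for every cutoff kernel and every restitution coefficient. On the standard box it uses $O(N^2\log(N/\varepsilon))$ modes per direction. Without such a gap no fixed $M$ suffices, even for Maxwellian molecules or hard spheres. We also prove that bounded rank is in general incompatible with numerical stability. Arbitrarily close to every collision kernel in dimension $d$ there is one for which every decomposition with high algebraic accuracy and polynomially bounded amplification has $M\ge cN/(\log N)^{d-1}$ terms. This bound is unconditional and allows arbitrary complex weights, whether computed or learned.
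\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Motivation and main results}
The cost of a deterministic Boltzmann solver is dominated by the collision operator. In the Fourier spectral method of degree $N$, this operator is a convolution with a weight $\hat B(l,m)$ that couples two frequencies, and direct summation takes $O(N^{2d})$ operations. Fast methods replace the weight by a separable sum
\begin{equation}\label{eq:net}
\Gamma(l,m)=\sum_{t=1}^M\gamma_t(l+m)\,\alpha_t(l)\,\beta_t(m),
\end{equation}
each term of which is evaluated by the fast Fourier transform (FFT). For general kernels, Gamba, Haack, Hauck and Hu \cite{GHHH} obtain such a sum by quadrature. Its rank $M$ grows at least linearly with $N$.

Lee, Jung, Lim and Hwang \cite{LJLH} proposed to learn the multipliers in \eqref{eq:net} from data. Their model, FourierSpecNet, keeps $M$ fixed as the grid is refined, and with $M=2$ it reaches errors of about one percent. Their analysis, however, falls back on quadrature, so that $M$ grows without bound as the tolerance decreases. This leaves open the question on which the approach rests. Is the growth of $M$ an artifact of quadrature, or a property of the collision operator?

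We show that the answer depends on the support of the data and on how strongly the network may amplify a perturbation of its input. The main results are the following.
\begin{itemize}
\item \textbf{One convolution suffices} (Theorem~\ref{thm:one}). Let the data be supported in a set $\Omega$ whose difference set $\Omega-\Omega$ does not cover the periodic box. Then networks with $M=1$ approximate the Galerkin collision operator, gain and loss together, to any accuracy. This applies to the box used in \cite{LJLH}.
\item \textbf{Exchange of rank for bandwidth} (Theorem~\ref{thm:one} and Proposition~\ref{prop:sharp}). On that box, $M$ terms and $O(N^2M^{-1/d}\log(N/\varepsilon))$ modes per direction give accuracy $\varepsilon$. This holds for all translation-invariant bilinear operators of degree $N$ with bounded symbol. For that class it is optimal up to the logarithm.
\item \textbf{The gap is necessary} (Theorem~\ref{thm:vhs}). If the differences of interior points of $\Omega$ cover the box, no fixed $M$ suffices for any elastic variable hard sphere kernel. For all but countably many truncation radii, the rank needed to drive the error to zero grows at least like a power of $N$.
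\item \textbf{Stable networks need almost linear rank} (Theorem~\ref{thm:stable}). Perturb any kernel by an arbitrarily small random series. Almost surely, every accurate network with polynomial amplification has $M\ge cN/(\log N)^{d-1}$, and every accurate network of fixed rank has amplification at least $\exp(cN^{1/(d-1)})$. Without a gap, $M\ge cN$ regardless of the amplification.
\end{itemize}
Thus a rank independent of the resolution and of the accuracy is attainable in exact arithmetic. For a stable method that handles general kernels, learning can reduce the factor $N$ of \cite{GHHH} by at most logarithms.

\subsection{Boltzmann equation}
Let $d\ge2$ and consider the space-homogeneous equation $\partial_tf=Q(f,f)$. As usual in spectral methods, $f$ is periodic and the relative velocity $q=v-v_*$ is truncated to $|q|\le R$. We scale the box to $\T^d=[-\pi,\pi]^d$. For a restitution coefficient $e\in[0,1]$, the post-collision velocity is
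\[
v'=v-\kappa\,(q-|q|\omega),\qquad \kappa=\frac{1+e}{4},\qquad \omega\in S^{d-1}.
\]
Elastic collisions have $e=1$. The collision operator is defined by
\begin{equation}\label{eq:weak}
\int_{\T^d}Q(f,g)\varphi\,dv=\int_{\T^d}\int_{|q|\le R}\int_{S^{d-1}}B\,f(v)g(v-q)\big(\varphi(v')-\varphi(v)\big)\,d\omega\,dq\,dv .
\end{equation}
A \emph{kernel} is a nonnegative function $B$ of $r=|q|$ and of the angle $\theta$ between $q$ and $\omega$, integrable over $\{|q|\le R\}\times S^{d-1}$. The variable hard sphere (VHS) kernels are $B=|q|^\lambda$ with $\lambda\ge0$. They include Maxwellian molecules ($\lambda=0$) and hard spheres ($\lambda=1$).

\subsection{Related works}
The Fourier spectral method is due to Pareschi and Perthame \cite{PP} and Pareschi and Russo \cite{PR}. Separable decompositions were found for hard spheres by Bobylev and Rjasanow \cite{BR} and Mouhot and Pareschi \cite{MP}, for general kernels in \cite{GHHH}, and for inelastic collisions by Hu and Ma \cite{HM}. Recently Liu \cite{Liu} proved that the radial kernel of an inverse power law has separation rank $O(\log^2(1/\varepsilon))$, independently of the grid. The number of convolutions in that method is this rank times the number of quadrature directions. In all these decompositions $M$ tends to infinity as the tolerance tends to zero. We know of no earlier decomposition of bounded rank, and of no earlier unconditional lower bound valid for arbitrary multipliers.

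In operator learning, Lanthaler, Li and Stuart \cite{LLS} showed that a single Fourier mode gives universality when the width is unbounded. Theorem~\ref{thm:one} treats the opposite regime for quadratic networks. It is close in spirit to the networks of fixed size of Maiorov and Pinkus \cite{MaP}, although our only nonlinearity is a product. Its mechanism is related to MacLane's universal entire function \cite{Mac} and to superoscillations \cite{Ber}. The conflict between accuracy and stability resembles the impossibility theorem of Platte, Trefethen and Kuijlaars \cite{PTK}.

The lower bounds use Warren's count of sign patterns \cite{War}. A direct count gives nothing, because at resolution $N$ a kernel has about $N^2$ degrees of freedom and a single multiplier has $N^d$. We therefore pass to a subconfiguration, as Goldreich and Tal \cite{GT} do for the rigidity of random Toeplitz matrices. The point is that collinear frequencies already see $cN^2$ degrees of freedom of the kernel. For VHS kernels we combine algebraic independence, as in \cite{SS}, with Ruzsa's example of a set with more differences than sums (see \cite{KT}).

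\subsection{Outline of the paper}
Section~\ref{sec:spectral} fixes the notation for spectral operators and networks. Section~\ref{sec:one} constructs the networks of rank one, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:conclusion} states what remains open. Two lemmas on the kernel modes are proved in Appendix~\ref{sec:modes}.

\section{Fourier Spectral Method}\label{sec:spectral}
We write $\|k\|$ for the maximum norm, $I_N=\{k\in\Z^d:\|k\|\le N\}$, and $\hat f_k=(2\pi)^{-d}\int_{\T^d}f\,\ee^{-ik\cdot v}dv$. A \emph{symbol} is a bounded function $\Lambda$ on $\Z^d\times\Z^d$. It defines the operator
\[
Q_\Lambda(f,g)=\sum_{l,m}\Lambda(l,m)\hat f_l\,\hat g_m\,\ee^{i(l+m)\cdot v}.
\]
The symbol has \emph{degree} $N$ if it vanishes unless $l,m,l+m\in I_N$. The quadratic map $f\mapsto Q_\Lambda(f,f)$ depends only on
\[
\Lambda^\sym(l,m)=\Lambda(l,m)+\Lambda(m,l).
\]

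By \eqref{eq:weak}, the collision operator has the symbol $\hat B(l,m)=\hat G(l,m)-\hat G(-m,m)$, where the kernel modes are
\begin{equation}\label{eq:G}
\hat G(l,m)=\int_{|q|\le R}\int_{S^{d-1}}B\,\exp\big(-im\cdot q+i\kappa(l+m)\cdot(q-|q|\omega)\big)\,d\omega\,dq .
\end{equation}
We write $\hat G[h]$ and $\hat B[h]$ when $B$ is replaced by a real function $h(r,\theta)$. These symbols are real, by the change of variables $(q,\omega)\mapsto(-q,-\omega)$. The \emph{Galerkin operator} $Q_N$ has the symbol $\hat B_N$ that equals $\hat B$ for $l,m,l+m\in I_N$ and vanishes elsewhere.

A \emph{network} of rank $M\ge1$ and bandwidth $\Nt\ge1$ is an operator $Q^{nn}=Q_\Gamma$, with $\Gamma$ as in \eqref{eq:net} and with arbitrary complex multipliers supported in $I_{\Nt}$. Thus
\[
\hat Q^{nn}_k(f,g)=\sum_{t=1}^M\gamma_t(k)\big((\alpha_t\hat f)*(\beta_t\hat g)\big)_k .
\]
This is the architecture of \cite{LJLH}, and it contains the methods of \cite{GHHH,HM,Liu,MP}. Here $N$ is the degree of the target operator, not the size of the input grid, so $\Nt$ may exceed $N$. The \emph{amplification} of the network is
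\[
A=\sup_{l,m}|\Gamma^\sym(l,m)| .
\]
It is the largest response to a pair of Fourier modes, and so it measures the sensitivity to noise in the input. A bound on $A$ does not restrict the individual terms of \eqref{eq:net}, which may be large and cancel.

Let $\Omega\subset\T^d$ be a compact set containing the support of the data, with nonempty interior $\Omega^\circ$. We say that $\Omega$ \emph{has a gap} if $\Omega-\Omega\ne\T^d$, and that $\Omega$ \emph{has no gap} if $\Omega^\circ-\Omega^\circ=\T^d$. The cube $[-S,S]^d$ has a gap if $2S<\pi$ and has no gap if $2S>\pi$. We do not treat the borderline case. The anti-aliasing condition of \cite{PR,LJLH} reads $\pi=\frac{3+\sqrt2}{2}S$ in our scaling, so it provides a gap.

The relevance of $\Omega-\Omega$ comes from the following formula. For finitely supported $\Lambda$, put
\[
W^\Lambda_k(q)=\sum_m\Lambda(k-m,m)\,\ee^{im\cdot q}.
\]
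The $k$-th Fourier coefficient of $Q_\Lambda(f,g)$ is
\[
(2\pi)^{-2d}\iint\ee^{-ik\cdot v}\,W_k^\Lambda(v-v_*)f(v)g(v_*)\,dv\,dv_* .
\]
Hence, for finite measures $f,g$ supported in $\Omega$, with total variations $\|f\|_1,\|g\|_1$,
\begin{equation}\label{eq:W}
\|Q_\Lambda(f,g)\|_{L^\infty(\T^d)}\le\|f\|_1\|g\|_1\sum_k\sup_{\Omega-\Omega}|W_k^\Lambda| .
\end{equation}
Our upper bounds hold in this strong sense. Our lower bounds assume only that the weaker quantity
\[
\|\Lambda\|_\Omega=\sup\big\{\|Q_\Lambda(f,f)\|_{L^2(\T^d)}:\ 0\le f\le1,\ \operatorname{supp}f\subset\Omega\big\}
\]
is small for $\Lambda=\Gamma-\hat B_N$.

\begin{remark*}
Uniform estimates must refer to $Q_N$ rather than $Q$. For a VHS kernel and $f=1+\cos(Kv_1)$ with $K\to\infty$, the output of a fixed network is eventually constant, whereas the loss term gives $Q(f,f)$ a mode of order one at frequency $K$. In particular, \cite[Proposition~3.1]{LJLH} cannot hold uniformly over bounded $f$ as stated. We do not use it.
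\end{remark*}

\section{Proposed Construction: A Single Convolution}\label{sec:one}

\subsection{Universality of networks of rank one}

\begin{theorem}[One convolution suffices]\label{thm:one}
Let $\Lambda$ be a symbol of degree $N\ge2$ with $|\Lambda|\le1$, and let $0<\varepsilon<1$.
\begin{enumerate}
\item[(i)] If $\Omega$ has a gap, there is a network of rank one such that
\begin{equation}\label{eq:approx}
\|Q^{nn}(f,g)-Q_\Lambda(f,g)\|_{L^\infty(\T^d)}\le\varepsilon\|f\|_1\|g\|_1
\end{equation}
for all finite measures $f,g$ supported in $\Omega$.
\item[(ii)] Let $\Omega=[-S,S]^d$ with $2S<\pi$. For every $1\le M\le N^d$, there is a network of rank $M$ that satisfies \eqref{eq:approx} and
\[
\Nt+\log(2+A)\le C\,N^2M^{-1/d}\log(N/\varepsilon),
\]
where $C$ depends only on $d$ and $S$.
\end{enumerate}
\end{theorem}

\begin{remark*}
After division by a constant, the theorem applies to $\Lambda=\hat B_N$ for every kernel and every $e\in[0,1]$. In (ii) with $M=1$, the multipliers $\beta$ and $\gamma$ do not depend on $\Lambda$. Only $\alpha$ has to be fitted, and the output is linear in it.
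\end{remark*}

The proof uses three lemmas. The first says that, in the presence of a gap, high frequencies can imitate low ones.

\begin{lemma}\label{lem:far}
Let $\Sigma\ne\T^d$ be compact and let $D\ge0$. The trigonometric polynomials with frequencies outside $I_D$ are dense in $C(\Sigma)$.
\end{lemma}
\begin{proof}
A measure on $\Sigma$ that annihilates them has finitely many nonzero Fourier coefficients. Its density is therefore a trigonometric polynomial that vanishes on the nonempty open set $\T^d\setminus\Sigma$, so it is zero. The Hahn--Banach theorem concludes the proof.
\end{proof}

The second lemma is a classical cutoff construction; see \cite[Section~1.4]{Hor}. For $\xi\in\mathbb R^d$ we write $\hat\chi(\xi)=(2\pi)^{-d}\int\chi(q)\ee^{-i\xi\cdot q}dq$.

\begin{lemma}\label{lem:cutoff}
Let $0<a<a'\le\pi$. There is $C_0\ge1$ such that for each $n\ge1$ some $\chi_n\in C_c^\infty((-a',a')^d)$ satisfies $0\le\chi_n\le1$, $\chi_n=1$ near $[-a,a]^d$, and
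\[
|\hat\chi_n(\xi)|\le C_0(1+\|\xi\|)^{-d-1}\min\big\{1,(C_0n/\|\xi\|)^n\big\}.
\]
\end{lemma}
\begin{proof}
Let $\eta=(a'-a)/5$. Convolve the indicator of $\{\|q\|\le(a+a')/2\}$ with a fixed mollifier supported in $[-\eta,\eta]^d$, and then with $n$ copies of the uniform probability density on $[-\eta/n,\eta/n]^d$. The mollifier gives the factor $(1+\|\xi\|)^{-d-1}$. Each uniform density gives a factor at most $\min\{1,n/(\eta\|\xi\|)\}$.
\end{proof}

The third lemma merges $p^d$ convolutions into one, and increases the total number of parameters only by logarithms. The idea is to shift the frequencies of the $t$-th term by a tiny amount $\delta t$. This hardly changes the term, but it allows a single polynomial multiplier to tell the terms apart. The shifted exponentials are not periodic, and the gap provides room to cut them off.

\begin{lemma}[Compression]\label{lem:compress}
Let $\Omega=[-S,S]^d$ with $2S<\pi$, let $N\ge2$ and $0<\varepsilon<1$, and let
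\[
\Lambda(l,m)=\one_{I_N}(l+m)\sum_{t\in\{1,\dots,p\}^d}a_t(l)\,b_t(m),
\]
where $a_t,b_t$ are supported in $I_N$ and bounded by $1$. Then \eqref{eq:approx} holds for a network of rank one with
\[
\Nt+\log(2+A)\le C(d,S)\,Np\log(Np/\varepsilon).
\]
\end{lemma}
\begin{proof}
Put $J=(4N+1)p$ and $\delta=\varepsilon/(5dJ^{2d+1})$. The points $l-\delta t$, with $l\in I_{2N}$ and $t\in\{1,\dots,p\}^d$, are distinct and form a tensor grid. In each coordinate it has $J$ nodes in $[-3N,3N]$, at mutual distance at least $\delta$. Lagrange interpolation gives a polynomial $P$ on $\mathbb R^d$ with
\begin{equation}\label{eq:P}
P(l-\delta t)=a_t(l)\quad(l\in I_{2N}),\qquad |P(\xi)|\le J^d\Big(\frac{\|\xi\|+3N}{\delta}\Big)^{dJ}.
\end{equation}

Let $n=\lceil C_1J\log(J/\delta)\rceil$, where $C_1\ge d$ will be chosen below. Take $\chi_n$ from Lemma~\ref{lem:cutoff} with $a=2S$ and $a'=\pi$, and set
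\[
F(q)=\sum_t\sum_{\mu\in I_N}b_t(\mu)\,\ee^{i(\mu+\delta t)\cdot q},\qquad
\tilde\beta(m)=\sum_t\sum_{\mu\in I_N}b_t(\mu)\,\hat\chi_n(m-\mu-\delta t).
\]
Each double sum has at most $J^d$ terms. The numbers $\tilde\beta(m)$ are the Fourier coefficients of the smooth periodic function $\chi_nF$. The differential operator $P(k+i\nabla)$ is local, and $\chi_n=1$ near $\Omega-\Omega=[-2S,2S]^d$. Hence, for $k\in I_N$ and $q\in[-2S,2S]^d$,
\begin{equation}\label{eq:local}
\begin{split}
\sum_{m\in\Z^d}P(k-m)\tilde\beta(m)\,\ee^{im\cdot q}&=P(k+i\nabla)F(q)\\
&=\sum_t\sum_{\mu\in I_N}a_t(k-\mu)\,b_t(\mu)\,\ee^{i(\mu+\delta t)\cdot q}.
\end{split}
\end{equation}
Since $|\ee^{i\delta t\cdot q}-1|\le\pi dp\delta$, the last expression differs from $W^\Lambda_k(q)$ by at most $\pi dJ^{d+1}\delta$.

We now truncate the series at $D=\lceil4C_0n\rceil\ge4N$. If $\|m\|>D$, then $\|m-\mu-\delta t\|\ge\|m\|/2$. As $n\ge dJ$, Lemma~\ref{lem:cutoff} and \eqref{eq:P} give
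\[
|\tilde\beta(m)|\le CJ^d\,\|m\|^{-d-1}\,2^{-n}\Big(\frac{D}{\|m\|}\Big)^{dJ},\qquad
|P(k-m)|\le J^d\Big(\frac{2\|m\|}{\delta}\Big)^{dJ}.
\]
The terms of \eqref{eq:local} with $\|m\|>D$ therefore contribute at most
\[
CJ^{2d}(2D/\delta)^{dJ}\,2^{-n}\le 2^{-n}\exp\big(C(1+\log C_1)J\log(J/\delta)\big).
\]
This is at most $\delta$ once $C_1=C_1(d,S)$ is large enough.

Define
\[
\alpha=P\,\one_{I_{D+N}},\qquad\beta=\tilde\beta\,\one_{I_D},\qquad\gamma=\one_{I_N}.
\]
For $k\in I_N$ we have shown that $|W^\Gamma_k-W^\Lambda_k|\le5dJ^{d+1}\delta$ on $\Omega-\Omega$. For $k\notin I_N$ both functions vanish. Since $|I_N|\le J^d$, inequality \eqref{eq:W} yields \eqref{eq:approx}. Finally, $\Nt=D+N\le Cn$, $|\beta|\le C_0J^d$ and $|\alpha|\le J^d(2D/\delta)^{dJ}$, so that $\log(2+A)\le Cn$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
(i) Let $Y=\frac{2\pi}{2N+1}I_N$. By discrete Fourier inversion in $k$, there are continuous functions $C_y$ with
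\[
W_k^\Lambda(q)=\sum_{y\in Y}\ee^{ik\cdot y}C_y(q)\qquad(k\in I_N).
\]
Apply Lemma~\ref{lem:far} to each $y$ in turn, increasing $D$ each time. This gives trigonometric polynomials $P_y(q)=\sum_{m\in F_y}p_y(m)\ee^{im\cdot q}$ with $|P_y-C_y|\le\varepsilon|I_N|^{-2}$ on $\Omega-\Omega$, whose finite frequency sets $F_y$ are at mutual distance greater than $2N$. The sets $I_N-F_y$ are then disjoint. Define
\[
\alpha(l)=\ee^{il\cdot y}\quad(l\in I_N-F_y),\qquad\beta(m)=p_y(m)\,\ee^{im\cdot y}\quad(m\in F_y),
\]
with $\alpha=\beta=0$ elsewhere, and let $\gamma=\one_{I_N}$. Then $W_k^\Gamma=\sum_y\ee^{ik\cdot y}P_y$ for $k\in I_N$, and \eqref{eq:W} gives \eqref{eq:approx}.

(ii) Write
\[
\Lambda(l,m)=\one_{I_N}(l+m)\sum_{\mu\in I_N}\Lambda(l,\mu)\,\one_{\{\mu\}}(m).
\]
Split the sum into $M$ groups of at most $p^d$ terms, where $p=\lceil(2N+1)M^{-1/d}\rceil\le4NM^{-1/d}$. Apply Lemma~\ref{lem:compress} to each group with tolerance $\varepsilon/M$, and add the resulting networks.
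\end{proof}

\subsection{Consistency and zero-shot super-resolution}

\begin{corollary}[Spectral accuracy at rank one]\label{cor:spectral}
Let $2S<\pi$. For every kernel and every $e\in[0,1]$, there are networks $Q_N^{nn}$ of rank one and bandwidth $O(N^2\log^2N)$ such that
\[
\|Q(f,f)-Q_N^{nn}(f,f)\|_{L^2}\le C_s\,N^{-s}\|f\|_{H^s}^2
\]
for all $N\ge2$, all $s>d/2$ and all $f\in H^s$ supported in $[-S,S]^d$.
\end{corollary}
\begin{proof}
The symbol $\hat B-\hat B_N$ is bounded and vanishes for $l,m\in I_{N/2}$. By Young's inequality,
\[
\|Q(f,f)-Q_N(f,f)\|_{L^2}\le C\|\hat f\|_{\ell^1}\|\hat f\|_{\ell^2(\Z^d\setminus I_{N/2})}\le C_sN^{-s}\|f\|^2_{H^s}.
\]
Now apply Theorem~\ref{thm:one}(ii) with $M=1$ and $\varepsilon=N^{-\log N}$.
\end{proof}

Theorem~\ref{thm:one} also covers sampled data. The discrete Fourier coefficients of $f$ on a grid of spacing $h$ are the Fourier coefficients of the measure $h^d\sum_jf(v_j)\delta_{v_j}$, which is again supported in $\Omega$. On a grid with more than $2\Nt+N$ points per direction, no aliased frequency reaches $I_N$. The same multipliers therefore satisfy \eqref{eq:approx} on all such grids. The network must be applied to $f$ or to its samples, because a truncated Fourier series of $f$ is not supported in $\Omega$.

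\section{Lower Bounds on the Rank}\label{sec:lower}
The networks of Section~\ref{sec:one} have very large amplification. The first theorem of this section shows that this cannot be avoided.

\begin{theorem}[Rank of stable networks]\label{thm:stable}
Fix $d\ge2$, $e\in[0,1]$, $R>0$ and $\Omega$. Let $s\in\mathbb N$, and let $(\varepsilon_N)$ be a positive nonincreasing sequence with $\varepsilon_N\le N^{-s-3-d/2}$. For every kernel $B_0$ and every $\tau>0$, there are $c>0$ and a function $h\ge0$, compactly supported in $(0,R)\times(0,\pi)$ with $\|h\|_{C^s}\le\tau$, such that $B=B_0+h$ has the following property. For all large $N$, every network with $\|\Gamma-\hat B_N\|_\Omega\le\varepsilon_N$, of any bandwidth, satisfies
\begin{equation}\label{eq:lower}
M\ge cN\Big(\log\frac{2+A}{\varepsilon_N}\Big)^{-(d-1)}.
\end{equation}
If $\Omega$ has no gap, then $M\ge cN$. If $\varepsilon_N$ decays faster than every power of $N$, then $h\in C^\infty$.
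\end{theorem}

\begin{remark*}
The function $h$ is a random series, and almost every realization has this property. Take $\varepsilon_N=N^{-s-3-d/2}$. If $A$ is bounded by a power of $N$, then $M\ge cN/(\log N)^{d-1}$. If instead $M$ is fixed and $\Omega=[-S,S]^d$ with $2S<\pi$, then by Theorems~\ref{thm:one} and~\ref{thm:stable} the infimum of the possible amplifications satisfies
\[
cN^{1/(d-1)}\le\log A\le CN^2\log N .
\]
\end{remark*}

The second theorem concerns explicit kernels. Let $M^*(N)$ be the least $M$ such that the infimum of $\|\Gamma-\hat B_N\|_\Omega$ over all networks of rank $M$ is zero.

\begin{theorem}[Dichotomy for VHS kernels]\label{thm:vhs}
Let $e=1$ and $B=|q|^\lambda$ with $\lambda\ge0$.
\begin{enumerate}
\item[(i)] If $\Omega$ has a gap, then $M^*(N)=1$ for all $N\ge2$.
\item[(ii)] If $\Omega$ has no gap, then $M^*(N)\to\infty$ for every $R>0$. For all but countably many $R$, one has $M^*(N)\ge cN^{1/13}$.
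\end{enumerate}
\end{theorem}

Finally, for general symbols and $M$ below a small multiple of $N^d$, both the bandwidth and $\log A$ in Theorem~\ref{thm:one}(ii) are optimal up to the logarithmic factor.

\begin{proposition}\label{prop:sharp}
For each $\Omega$ there are $\varepsilon,c>0$ with the following property. Suppose that every symbol of degree $N$ bounded by $1$ satisfies \eqref{eq:approx} for some network of rank $M$, bandwidth $\Nt$ and amplification at most $A$. Then
\[
\min\{\Nt,\ N+\log(2+A)\}\ge c\,N^2M^{-1/d}.
\]
\end{proposition}

\subsection{Auxiliary lemmas}
Data supported in $\Omega$ do not detect individual values of a symbol. They detect averages of the form
\[
(\psi\star\Lambda)(l,m)=\sum_{j\in\Z^d}\hat\psi_j\,\Lambda(l+j,m-j),\qquad\psi\in C^\infty(\T^d).
\]
Note that $(\psi_1\psi_2)\star\Lambda=\psi_1\star(\psi_2\star\Lambda)$.

\begin{lemma}\label{lem:test}
Let $\Sigma\subset\Omega^\circ-\Omega^\circ$ be compact. For every finitely supported symbol $\Lambda$ and every smooth $\psi$ supported in $\Sigma$,
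\[
\sup|\psi\star\Lambda^\sym|\le C(\Omega,\Sigma)\,\|\hat\psi\|_{\ell^1}\|\Lambda\|_\Omega .
\]
In particular, if $\Omega$ has no gap, then $\sup|\Lambda^\sym|\le C\|\Lambda\|_\Omega$.
\end{lemma}
\begin{proof}
We have the polarization identity
\[
Q_{\Lambda^\sym}(f,g)=4Q_\Lambda\big(\tfrac{f+g}2,\tfrac{f+g}2\big)-Q_\Lambda(f,f)-Q_\Lambda(g,g).
\]
Splitting complex functions into four nonnegative parts, we deduce that $\|Q_{\Lambda^\sym}(f,g)\|_{L^2}\le96\|\Lambda\|_\Omega$ whenever $|f|,|g|\le\one_\Omega$.

Choose a smooth $\phi$ with $0\le\phi\le1$ that is positive exactly on $\Omega^\circ$. The function $u(q)=(2\pi)^{-d}\int\phi(v)\phi(v-q)\,dv$ is positive on $\Sigma$, and $\hat u_j=\hat\phi_j\hat\phi_{-j}$. For $f=\phi\,\ee^{il\cdot v}$ and $g=\phi\,\ee^{im\cdot v}$, the Fourier coefficient of $Q_{\Lambda^\sym}(f,g)$ at $l+m$ is $(u\star\Lambda^\sym)(l,m)$. Hence $\sup|u\star\Lambda^\sym|\le C\|\Lambda\|_\Omega$.

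Fix a smooth $u_1$ with $uu_1=1$ on $\Sigma$. Then $\psi\star\Lambda^\sym=(\psi u_1)\star(u\star\Lambda^\sym)$, which proves the estimate. If $\Omega$ has no gap, take $\Sigma=\T^d$ and $\psi=1$.
\end{proof}

\begin{lemma}[Warren]\label{lem:warren}
If $p\ge100\nu$, then $p$ real polynomials of degree at most $3$ in $\nu\ge1$ variables realize at most $2^{p/2}$ sign vectors in $\{-1,1\}^p$.
\end{lemma}
\begin{proof}
By \cite[Theorem~3]{War}, $p\ge\nu$ polynomials of degree at most $D$ in $\nu$ variables realize at most $(4\ee Dp/\nu)^\nu$ such vectors. For $x=p/\nu\ge100$ we have $12\ee x\le2^{x/2}$.
\end{proof}

The next lemma contains the collision geometry. It says that the signs of $cK^2$ kernel modes on a single line of frequencies can be prescribed independently. It is proved in Appendix~\ref{sec:modes}.

\begin{lemma}[Independence of collinear modes]\label{lem:indep}
Let $0<r_0<R$. There are $c_1,C_2,K_0>0$ and a nonnegative $\zeta\in C_c^\infty((0,r_0)\times(0,\pi))$ with the following property. For each $K\ge K_0$ there is a set $Z_K$ of at least $c_1K^2$ pairs $(l,m)$ of lattice points on the positive first axis, with $\|l+m\|\le7K$. For each $\sigma\in\{-1,1\}^{Z_K}$ there is a smooth real function $h_\sigma$ with
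\[
|h_\sigma|\le C_2K^2\zeta,\qquad\|h_\sigma\|_{C^s}\le C(s)K^{s+2}\quad\text{for all }s\in\mathbb N,
\]
and
\[
\sigma_z\,\hat G[h_\sigma]^\sym(z)\ge c_1K^{-(d-1)/2}\qquad\text{for all }z\in Z_K .
\]
\end{lemma}

\subsection{General kernels}
Fix $0<r_0<\min\{R,1\}$ with $[-2r_0,2r_0]^d\subset\Omega^\circ-\Omega^\circ$. For $n\ge1$, let $\psi=\chi_n$ be the cutoff of Lemma~\ref{lem:cutoff} with $a=r_0$ and $a'=2r_0$, and put $w=\lceil2C_0n\rceil$. Uniformly in $n$,
\begin{equation}\label{eq:tail}
\|\hat\psi\|_{\ell^1}\le C,\qquad\sum_{\|j\|>w}|\hat\psi_j|\le C\,2^{-n}.
\end{equation}
For a network, define
\[
\Gamma_n(l,m)=\sum_{\|j\|\le w}\hat\psi_j\,\Gamma^\sym(l+j,m-j).
\]
Its real part is a cubic polynomial in the real and imaginary parts of the multipliers. By Lemma~\ref{lem:test} and \eqref{eq:tail}, for every finitely supported $\Lambda$,
\begin{equation}\label{eq:localized}
\sup|\Gamma_n-\psi\star\Lambda^\sym|\le C\|\Gamma-\Lambda\|_\Omega+C\,2^{-n}A .
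\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
\emph{Step 1: the kernel.} Let $K$ run over the powers of two with $K\ge K_0$. Choose independent uniform sign vectors $\sigma^K\in\{-1,1\}^{Z_K}$ and set
\[
h=\sum_K\tau_K\big(C_2K^2\zeta+h_{\sigma^K}\big),\qquad\tau_K=\tau'K^{d/2}\varepsilon_K .
\]
Then $h\ge0$, and $\|h\|_{C^s}\le C\tau'\sum_KK^{-1}\le\tau$ for small $\tau'>0$. If $\varepsilon_N$ decays faster than every power, the series converges with all derivatives. The symbol $\hat B$ of $B=B_0+h$ is bounded uniformly in the signs.

\emph{Step 2: an accurate network reproduces the signs.} Given a large $N$, choose $K$ with $N/16<K\le N/8$. Consider a network with $\|\Gamma-\hat B_N\|_\Omega\le\varepsilon_N$, and take $n=\lceil\log_2((2+A)/\varepsilon_N)\rceil$. Suppose that
\begin{equation}\label{eq:small}
Mw^{d-1}\le c_2K,
\end{equation}
where $c_2\le1$ is a constant to be fixed. Then $M,n,w\le K$. For $z=(l,m)\in Z_K$ and $\|j\|\le w$, the symbols $\hat B_N^\sym$ and $\hat B^\sym$ agree at $(l+j,m-j)$. Hence \eqref{eq:tail} and \eqref{eq:localized} give
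\begin{equation}\label{eq:close}
|\Gamma_n(z)-(\psi\star\hat B^\sym)(z)|\le C\varepsilon_N\le C\varepsilon_K\qquad(z\in Z_K).
\end{equation}

Write $B=B'+\tau_Kh_{\sigma^K}$, where $B'$ does not depend on $\sigma^K$. Replacing $(l,m)$ by $(l+j,m-j)$ multiplies each integrand in $\hat B[h_{\sigma^K}]^\sym$ by $\ee^{ij\cdot q}$ or $\ee^{-ij\cdot q}$. Since $\psi(\pm q)=1$ for $|q|\le r_0$, it follows that $\psi\star\hat B[h_{\sigma^K}]^\sym=\hat B[h_{\sigma^K}]^\sym$.

Introduce a real variable $x_k$ for each lattice point $k$ on the first axis with $\|k\|\le7K$, and consider the polynomials
\[
P_z=\operatorname{Re}\big(\Gamma_n(z)-(\psi\star\hat B[B']^\sym)(z)\big)+x_l+x_m,\qquad z=(l,m)\in Z_K .
\]
Evaluate them at the given network and at $x_k=\tau_K\hat G[h_{\sigma^K}](-k,k)$, which cancels the loss terms. By \eqref{eq:close} and Lemma~\ref{lem:indep},
\[
\sigma^K_zP_z\ge c_1\tau_KK^{-(d-1)/2}-C\varepsilon_K=(c_1\tau'K^{1/2}-C)\,\varepsilon_K>0
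\]
for large $K$. Thus $\sigma^K$ is a sign vector of the family $(P_z)_{z\in Z_K}$.

\emph{Step 3: counting.} The polynomials $P_z$ involve the multipliers only on the tube
\[
\{k\in\Z^d:\ |k_1|\le8K,\ |k_2|,\dots,|k_d|\le w\}.
\]
They therefore have at most $CMKw^{d-1}\le Cc_2K^2$ real variables. Fix $c_2$ so that this is at most $c_1K^2/100$.

The coefficients of the $P_z$ depend only on $K$, $M$, $n$ and $B'$. Condition on the signs at all scales other than $K$, which fixes $B'$. By Lemma~\ref{lem:warren}, the probability that $\sigma^K$ is a sign vector of $(P_z)$ for some pair $(M,n)$ satisfying \eqref{eq:small} is at most $K^22^{-c_1K^2/2}$. This is summable in $K$. By the Borel--Cantelli lemma and Step 2, almost surely \eqref{eq:small} fails for all large $N$ and all networks of accuracy $\varepsilon_N$. Since $w\le C\log((2+A)/\varepsilon_N)$, this proves \eqref{eq:lower}.

If $\Omega$ has no gap, repeat Steps 2 and 3 with $\psi=1$ and $n=w=1$. There are no tails, and \eqref{eq:close} follows from Lemma~\ref{lem:test} for any $A$. The conclusion is $M>c_2K$.
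\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
We have $\hat\psi_0\ge c_3:=(r_0/\pi)^d$. By Lemma~\ref{lem:cutoff}, there is an integer $L$, independent of $n$, with $\sum_{j\in L\Z^d\setminus\{0\}}|\hat\psi_j|\le c_3/2$. Let $Y=L\Z^d\cap I_{N/2}$. Let $\Lambda$ be any symmetric symbol that takes the values $\pm1$ on $Y\times Y$ and vanishes elsewhere. On $Y\times Y$ we then have $\Lambda\cdot\operatorname{Re}(\psi\star\Lambda^\sym)\ge c_3$.

Take $n=\lceil\log_2((2+A)/\varepsilon)\rceil$. If $\varepsilon$ is a small enough constant, \eqref{eq:approx} and \eqref{eq:localized} show that $\operatorname{Re}\Gamma_n$ has the sign of $\Lambda$ on $Y\times Y$. So the cubic polynomials $\operatorname{Re}\Gamma_n(l,m)$, one for each unordered pair in $Y$, realize all sign vectors. There are at least $cN^{2d}$ of them, in at most $CM\min\{\Nt,N+w\}^d$ variables. Lemma~\ref{lem:warren} gives the claim.
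\end{proof}

\subsection{Maxwellian molecules and hard spheres}
Let $\mathcal J(x)$ be the average of $\ee^{ix\omega_1}$ over $\omega\in S^{d-1}$. For $e=1$ and $B=|q|^\lambda$, formula \eqref{eq:G} becomes
\begin{equation}\label{eq:vhs}
\hat G_R(l,m)=|S^{d-1}|^2\int_0^Rr^{d-1+\lambda}\mathcal J(r\xi)\mathcal J(r\eta)\,dr,
\end{equation}
where $\xi=|l+m|/2$ and $\eta=|l-m|/2$, and where we display the dependence on $R$. This symbol is symmetric and real analytic in $R>0$. For $j\in\mathbb N$ it satisfies
\begin{equation}\label{eq:scale}
\hat G_R(jl,jm)=j^{-d-\lambda}\,\hat G_{jR}(l,m).
\end{equation}
The multipliers depend on $l$, $m$ and $l+m$, while \eqref{eq:vhs} also oscillates with $l-m$. We therefore use frequencies with many differences and few sums.

\begin{proof}[Proof of Theorem~\ref{thm:vhs}]
Part (i) follows from Theorem~\ref{thm:one}(i). We prove (ii).

\emph{Step 1: the frequencies.} Let $X$ be the set of integers in $[0,7^n)$ whose digits in base $7$ lie in $\{0,1,3\}$. Then $|X|=3^n$, $|X+X|=6^n$ and $|X-X|=7^n$. For each $u\in7^n+X-X$, choose $x,y\in X$ with $u=7^n+x-y$, and put
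\[
l_u=(7^n+x,1,0,\dots,0),\qquad m_u=(y,-1,0,\dots,0).
\]
The points $l_u,m_u,l_u+m_u$ lie in $I_{2\cdot7^n}$. The corresponding $\xi_u$ is a positive multiple of $1/2$, and $\eta_u=\frac12\sqrt{u^2+4}$ is irrational because $u\ge1$.

The number $u/2+\eta_u\in(1,u+1)$ is a root of $z^2-uz-1$. It is thus a unit of the real quadratic field $\mathbb Q(\eta_u)$, and hence a power of the fundamental unit, which is at least $(1+\sqrt5)/2$. So at most $Cn$ values of $u$ give the same field. Keep one $u$ for each field. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$. We obtain a set $U$ with $|U|\ge c7^n/n$ such that $1/2$ and the $\eta_u$, $u\in U$, are linearly independent over $\mathbb Q$.

\emph{Step 2: the kernel modes satisfy no homogeneous equation.} Fix $R>0$. Consider the group of integer vectors $(p_0,(p_u))$ with
\[
R\Big(\frac{p_0}2+\sum_{u\in U}p_u\eta_u\Big)\in2\pi\Z .
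\]
By Step 1 it embeds in $2\pi\Z$, so it is cyclic. If its generator has $p_u\ne0$ for some $u$, delete one such $u$. Call the remaining set $U'$. No relation among the remaining numbers involves any $\eta_u$. By Kronecker's theorem, for every $\vartheta\in\mathbb R^{U'}$ there is a sequence of integers $j\to\infty$ along which, modulo $2\pi$,
\[
jR/2\to0,\qquad jR\eta_u\to\vartheta_u\quad(u\in U').
\]
Along this sequence $jR\xi_u\to0$ modulo $2\pi$ as well.

Put $g(R)=(\hat G_R(l_u,m_u))_{u\in U'}$. By Lemma~\ref{lem:asymp}, the $u$-th coordinate of $(jR)^{-\lambda}g(jR)$ converges to a nonconstant continuous function of $\vartheta_u$ alone. The limit points of these vectors therefore contain a product of nondegenerate intervals. Consequently, for every nonzero homogeneous polynomial $P$ on $\mathbb C^{U'}$, there is $j\in\mathbb N$ with $P(g(jR))\ne0$.

\emph{Step 3: networks of small rank satisfy one.} Consider the vectors
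\[
\big(\Gamma^\sym(l_u,m_u)+\nu(l_u)+\nu(m_u)\big)_{u\in U'},
\]
where $\Gamma$ has rank $M$ and $\nu$ is any complex function. They form the image of a polynomial map in at most $M(4\cdot3^n+6^n)+2\cdot3^n\le4M6^n$ variables. If
\begin{equation}\label{eq:count}
4M6^n<|U|-1,
\end{equation}
some nonzero polynomial $P$ vanishes on this image. The image is a cone, so we may take $P$ homogeneous.

Suppose that $M^*(N)\le M$ and $N\ge2j\cdot7^n$. By Lemma~\ref{lem:test}, $\hat B_N^\sym$ is a pointwise limit of symbols $\Gamma^\sym$ of rank $M$. The dilated symbols $\Gamma(jl,jm)$ also have rank $M$, and the loss terms can be absorbed in $\nu$. By continuity and \eqref{eq:scale}, we get $P(g(jR))=0$.

\emph{Step 4: conclusion.} Given $M$, choose $n$ so that \eqref{eq:count} holds, and then $j$ with $P(g(jR))\ne0$. Step 3 shows that $M^*(N)>M$ for all $N\ge2j\cdot7^n$. Hence $M^*(N)\to\infty$.

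For each large $n$, let $M_n\ge c(7/6)^n/n$ be the largest integer satisfying \eqref{eq:count}. Let $U'$ and $P$ be obtained as above for $M_n$ and the radius $1$. By Step 2, the analytic function $R\mapsto P(g(R))$ is not identically zero, so it has countably many zeros. Exclude these zeros for all $n$. For every other $R$, Step 3 with $j=1$ gives $M^*(N)>M_n$ whenever $N\ge2\cdot7^n$. Since $\log(7/6)/\log7>1/13$, the proof is complete.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
On the standard anti-aliased box, a single learned convolution represents the Boltzmann collision operator to any accuracy, with polynomial bandwidth. This relies on the gap left by the relative velocities, and it fails without that gap even for Maxwellian molecules. The construction is not a practical algorithm, and Theorem~\ref{thm:stable} shows that no construction of bounded rank can be both accurate and stable for general kernels. A stable method needs almost $N$ convolutions, however its weights are obtained. The rank of a learned collision operator is therefore informative only together with its bandwidth and amplification.

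Two questions remain open. For general kernels, the order of the rank of stable networks lies between $N/(\log N)^{d-1}$ and $N^d$, and we have not determined it. For hard spheres themselves, Theorem~\ref{thm:vhs} bounds the rank needed for arbitrarily small error, but we have no polynomial lower bound at algebraic accuracy.

\appendix
\section{Oscillation of the kernel modes}\label{sec:modes}
The function $\mathcal J(x)$ is a constant multiple of $x^{1-d/2}J_{d/2-1}(x)$. By the classical asymptotics of Bessel functions \cite[Chapter~VIII]{Ste}, for $x\ge1$ we have $\mathcal J(x)=\operatorname{Re}(\ee^{ix}a(x))$, where
\begin{equation}\label{eq:bessel}
a(x)=c_d\,\ee^{-i\phi_d}x^{-\frac{d-1}2}\big(1+O(x^{-1})\big),\qquad|a^{(k)}(x)|\le C_k\,x^{-\frac{d-1}2-k}\quad(k\ge0),
\end{equation}
with $c_d>0$ and $\phi_d=(d-1)\pi/4$.

\begin{proof}[Proof of Lemma~\ref{lem:indep}]
We identify points of the first axis with real numbers, and write $z=(l,m)$ and $\bar z=(m,l)$. The phase in \eqref{eq:G} is the first component of the vector $r(\mu_1q/|q|-\mu_2\omega)$, where $\mu_2=\kappa(l+m)$ and $\mu_1=\mu_2-m$. The squared length of this vector is
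\[
r^2\big((\mu_1+\mu_2)^2\sin^2\tfrac\theta2+(\mu_1-\mu_2)^2\cos^2\tfrac\theta2\big).
\]
Use the coordinates $\rho=(r\sin\frac\theta2,\,r\cos\frac\theta2)$ and average over simultaneous rotations of $q$ and $\omega$. This gives
\begin{equation}\label{eq:collinear}
\hat G[h](z)=\int h(\rho)\,\mathcal J(\Phi_z(\rho))\,\varpi(\rho)\,d\rho,
\end{equation}
where the density $\varpi$ is smooth and positive on the open quadrant, and
\[
\Phi_z(\rho)=\big(p^2\rho_1^2+m^2\rho_2^2\big)^{1/2},\qquad p=p(z)=\tfrac{1+e}2\,l-\tfrac{1-e}2\,m .
\]

We have $\nabla_\rho\Phi_z=(p^2\rho_1,m^2\rho_2)/\Phi_z$. For $p,m>0$, this vector is nonzero and homogeneous of degree one in $(p,m)$, and the ratio of its components has nonzero derivative in $p/m$. The linear map $z\mapsto(p,m)$ is invertible. Hence $z\mapsto\nabla_\rho\Phi_z$ has an invertible differential wherever $p,m>0$.

Take $z_0=(5,1)$ and $\rho^0=(r_0/2,r_0/2)$. Then $p(z_0)=2+3e$ and $p(\bar z_0)=3e-2$. At $\rho^0$, the ratio of the components of the gradient is $(2+3e)^2\ge4$ for $z_0$, and $(3e-2)^2/25\le4/25$ for $\bar z_0$. The two gradients are thus nonzero and not parallel. By continuity and homogeneity, there are a closed square $Z$ of side at most $1$ centered at $z_0$ and a small disc $V$ centered at $\rho^0$ such that, on $V$ and for all $z,z'\in KZ$,
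\begin{equation}\label{eq:phases}
\begin{gathered}
|\nabla(\Phi_z-\Phi_{z'})|\ge c|z-z'|,\\
|\nabla(\Phi_z+\Phi_{z'})|\ge cK,\qquad|\nabla(\Phi_{\bar z}\pm\Phi_{z'})|\ge cK .
\end{gathered}
\end{equation}
On $V$, the functions $\Phi_z$ and $\Phi_{\bar z}$ are comparable to $K$ and all their derivatives are $O(K)$. All derivatives of $\Phi_z-\Phi_{z'}$ are $O(|z-z'|)$.

Fix a nonzero $\zeta\in C_c^\infty(V)$ with $\zeta\ge0$, and put $u_z=K^{(d-1)/2}\mathcal J(\Phi_z)$. By \eqref{eq:bessel}, for large $K$ we have $u_z=\operatorname{Re}(\ee^{i\Phi_z}a_z)$ on $V$, where $a_z$ is uniformly bounded with all its derivatives and $|a_z|\ge c$. The same holds for $u_{\bar z}$. Consider
\[
H_{zz'}=\int\zeta\,\varpi\,u_{z'}\,(u_z+u_{\bar z})\,d\rho\qquad(z,z'\in KZ).
\]
Expand the products and integrate by parts three times, using \eqref{eq:phases}. The only term that does not oscillate is $\frac12\int\zeta\varpi|a_z|^2d\rho$, which occurs for $z=z'$. Since $|z-z'|\le2K$, we obtain for large $K$
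\[
H_{zz}\ge2c',\qquad|H_{zz'}|\le C|z-z'|^{-3}\quad(z\ne z'),
\]
with $c'>0$. Choose an integer $L$ with $C\sum_{y\in L\Z^2\setminus\{0\}}|y|^{-3}\le c'$, and let $Z_K=KZ\cap L\Z^2$. For large $K$ its cardinality is comparable to $K^2$, and its elements satisfy $l,m>0$ and $l+m\le7K$. Set
\[
h_\sigma=\zeta\sum_{z'\in Z_K}\sigma_{z'}u_{z'} .
\]
The two upper bounds on $h_\sigma$ follow from $\|u_{z'}\|_{C^s(V)}\le C(s)K^s$ for $s\ge0$. By \eqref{eq:collinear},
\[
K^{(d-1)/2}\sigma_z\,\hat G[h_\sigma]^\sym(z)=H_{zz}+\sum_{z'\ne z}\sigma_z\sigma_{z'}H_{zz'}\ge c' .\qedhere
\]
\end{proof}

\begin{lemma}[Oscillation for the VHS model]\label{lem:asymp}
In \eqref{eq:vhs}, let $\xi,\eta>0$ be fixed and distinct. Put $\vartheta_1=R\xi-\phi_d$ and $\vartheta_2=R\eta-\phi_d$. There are real constants $b_0$ and $b_1\ne0$ such that, as $R\to\infty$,
\[
R^{-\lambda}\hat G_R(l,m)=b_0+b_1\big(\xi\sin\vartheta_1\cos\vartheta_2-\eta\cos\vartheta_1\sin\vartheta_2\big)+o(1).
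\]
For each fixed value of $\vartheta_1$, the main term is a nonconstant function of $\vartheta_2$.
\end{lemma}
\begin{proof}
By \eqref{eq:bessel}, for large $r$ the integrand in \eqref{eq:vhs} is the real part of
\[
\ee^{ir(\xi+\eta)}a_+(r)+\ee^{ir(\xi-\eta)}a_-(r),\qquad a_\pm^{(k)}(r)=O(r^{\lambda-k}).
\]
Its leading part is a positive multiple of $r^\lambda\cos(r\xi-\phi_d)\cos(r\eta-\phi_d)$. Both frequencies $\xi\pm\eta$ are nonzero, so we may integrate by parts until the remaining integral converges absolutely. The result is a constant, plus the leading boundary term at $r=R$, plus $O(R^{\lambda-1})$. The boundary term has the stated form because
\[
\frac{d}{dR}\big(\xi\sin\vartheta_1\cos\vartheta_2-\eta\cos\vartheta_1\sin\vartheta_2\big)=(\xi^2-\eta^2)\cos\vartheta_1\cos\vartheta_2 .
\]
After division by $R^\lambda$, the constant contributes $b_0$ if $\lambda=0$ and $o(1)$ if $\lambda>0$. The last assertion holds because $\xi\sin\vartheta_1$ and $\eta\cos\vartheta_1$ cannot both vanish.
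\end{proof}

\end{document}
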